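# A Tree-Exchange Proof for Greedy Common Spanning Subgraphs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A road network can be replaced by a smaller one for routing purposes only if every class of vehicle can still reach its destinations. The common spanning subgraph problem models this requirement: given $k$ connected graphs on the same $n$ vertices, select the fewest edges that include a spanning tree of each. Ahmadian, Gollapudi, Hutchins, Kollias, and Tan proved that a greedy algorithm has approximation ratio $O(\log n\log k)$. We give a self-contained proof, two paragraphs long, that the same algorithm has ratio at most $H(k)=1+\frac12+\dots+\frac1k$. This sharper bound also follows from Wolsey's theorem on submodular cover, so our contribution is the proof. It uses one exchange step in a tree and needs no cuts, rank functions, submodularity, or duality.

## 1 INTRODUCTION

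Different vehicles see different road networks. A truck cannot pass under a low bridge, and a scooter cannot enter a highway. A navigation service that keeps one small subgraph for all of them must preserve connectivity for each, preferably with roads that many of them can share.

Ahmadian et al. [1] study this task as part of their work on subgraph extraction. Their algorithm, ConnectivityGreedy, repeatedly selects the edge that joins separate components for the most vehicle classes. The main theorem they prove [1, Theorem 6] is that this is an $O(\log n\log k)$-approximation for $n$ vertices and $k$ classes, each with a connected network. Their proof charges every merge to the smaller of the two components. It then passes the charge to the optimal edges leaving that component. One optimal edge may be charged about $\log n$ times for a single class, and a doubling argument is needed to control this.

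We charge each merge directly to an optimal edge that the merge makes redundant, and we discard that edge for that class. No edge can then be charged twice for the same class, and the harmonic bound follows at once.

### 1.1 Our Contributions

The algorithms below are those of [1], and the bounds are consequences of known theorems. What we offer is an elementary analysis.

- For $k$ connected graphs on a common vertex set, we prove that ConnectivityGreedy is an $H(k)$-approximation under any tie-breaking (Theorem 2). This implies Theorem 6 of [1] in full and removes its $\log n$ factor.
- The same proof handles nonnegative edge costs when the algorithm selects by cost per merge (Theorem 3).
- The two-vertex case of Theorem 3 gives the other approximation guarantee of [1]. This is the ratio $\rho H(k)$ for subgraph extraction, where each path serves one terminal pair and $\rho$ measures the overlap among optimal paths (Corollary 5).

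### 1.2 Related Work

*Residual Rank Arguments.* The shortest earlier proof we know is that of Harvey et al. [7, Section 3.3], who analyze the same greedy rule for $k$ matroids. They define the total rank still missing and use submodularity to bound what each optimal element can contribute to it. They deduce that every iteration gains a $1/|\mathsf{OPT}|$ fraction of the missing rank, and compare the sum of these fractions with a harmonic series. In our setting the result is $H(k(n-1))$, which already implies the theorem of [1]. The dependence on $n$ can be removed by a standard additional step that treats the final iterations separately. Logarithmic guarantees for connecting induced subgraphs appear in [2, 4].

Our proof needs neither a global measure of progress nor the averaging inequality on which the argument of [7] rests. It compares the selected edge with one optimal edge at a time, using only the greedy rule, and the number $n$ never appears.

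*Submodular Cover.* Wolsey [12] proved that greedy is an $H(\max_e f(\{e\}))$-approximation for covering an integer-valued, increasing, submodular function $f$ with $f(\emptyset)=0$. Applied to a sum of graphic rank functions, this gives the bounds of Theorems 2 and 3. His proof uses a linear program and its dual. Gupta, Talwar, and Wieder [6, Appendix B] give a dual-fitting analysis for a related multistage matroid problem. Baudis et al. [3] give another analysis of greedy for spanning sets in polymatroids. We have not had access to the text of that report and cannot exclude an overlap in technique.

*Charging and Exchange.* Both of our ingredients are classical. Sharing the cost of an iteration equally, and bounding the shares by a harmonic sum, comes from the analysis of greedy set cover by Johnson, Lovász, and Chvátal [5, 8, 10]. The exchange step is the one in the textbook correctness proof of Kruskal's algorithm [9]. Discarding tree edges after a contraction is also familiar from Steiner tree algorithms such as Zelikovsky's [13]. Our observation is that performing the exchange in $k$ trees at once lets the set cover charging apply directly.

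## 2 PRELIMINARIES

Let $G=(V,E)$ be a finite undirected graph on $n$ vertices, with parallel edges allowed. We write $[k]=\{1,\dots,k\}$ and $H(k)=\sum_{d=1}^k 1/d$.

**Definition 1 (CommonSpanningSubgraph problem [1]).** *The input consists of connected graphs $G_j=(V,E_j)$ with $E_j\subseteq E$, for $j\in[k]$. A set $X\subseteq E$ is feasible if $(V,X\cap E_j)$ is connected for every $j$. The goal is to find a feasible set of minimum size.*

We denote such a set by $\mathsf{OPT}$.

**Components and Scores.** Let $Q$ be the set of edges selected so far. A *$j$-component* is a connected component of $(V,Q\cap E_j)$. The *score* $s_e$ of an edge $e$ is the number of indices $j$ such that $e\in E_j$ and $e$ joins two different $j$-components. Adding $e$ to $Q$ merges two $j$-components for each of these $s_e$ indices. For all other indices the components stay the same.

## 3 THEORETICAL RESULTS

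### 3.1 The Common Spanning Subgraph Problem

We first state the algorithm. Scores always refer to the current $Q$, as in the description and analysis in [1]. (The pseudocode there updates scores by decrements, which must be read as applying once per edge and index.)

---

**Algorithm 1:** ConnectivityGreedy [1]

1. $Q\leftarrow\emptyset$
2. **while** $Q$ is not feasible, add to $Q$ an edge of maximum score
3. **return** $Q$

---

While $Q$ is infeasible, some edge has positive score, because every $G_j$ is connected. Edges of $Q$ have score zero. Each iteration therefore adds a new edge, and the algorithm ends with a feasible set.

**Theorem 2.** *On every instance of CommonSpanningSubgraph, with any tie-breaking, ConnectivityGreedy returns a set $Q$ with $|Q|\le H(k)\,|\mathsf{OPT}|$.*

**Proof.** For each $j$ we maintain a set $T_j\subseteq \mathsf{OPT}\cap E_j$ that forms a tree whose nodes are the current $j$-components. Initially the components are single vertices, and we take any spanning tree of $(V,\mathsf{OPT}\cap E_j)$. Whenever the algorithm merges two $j$-components, we delete from $T_j$ one edge of the tree path between them. The deletion splits the tree in two, and the merge glues the two parts together at one node, so $T_j$ is again a tree.

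An iteration that selects an edge of score $s$ causes exactly $s$ deletions. Perform them one at a time, each time charging $1/s$ to the deleted edge. The charges over the whole run add up to $|Q|$. Suppose that an edge $f$ lies in exactly $d$ trees just before one of its deletions. At the start of that iteration, $f$ joined two different components in each of these trees, so its score was at least $d$. The greedy rule gives $s\ge d$, so this deletion charges $f$ at most $1/d$. Since $d\le k$, and $d$ drops by one with each deletion of $f$, every $f\in\mathsf{OPT}$ is charged at most
$$\frac1k+\frac1{k-1}+\dots+1=H(k)$$
in total. Hence $|Q|\le H(k)\,|\mathsf{OPT}|$. □

As $H(k)\le 1+\ln k$, the ratio is $O(\log k)$, and in particular $O(\log n\log k)$, for $n,k\ge2$. This is Theorem 6 of [1]. If $k=1$ or $n=1$, the output is optimal.

Now give each edge a cost $c(e)\ge0$, and write $c(X)=\sum_{e\in X}c(e)$. The *weighted version* of Algorithm 1 selects an edge minimizing $c(e)/s_e$ among the edges of positive score.

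**Theorem 3.** *Consider an instance of CommonSpanningSubgraph with nonnegative edge costs, in which each edge belongs to $E_j$ for at most $\Delta$ indices $j$. The weighted version returns a set $Q$ with $c(Q)\le H(\Delta)\,c(X)$ for every feasible $X$.*

**Proof.** Maintain the trees as above, with $X$ in place of $\mathsf{OPT}$. When $e$ is selected, charge $c(e)/s_e$ for each of the $s_e$ deletions, so that all charges add up to $c(Q)$. An edge $f$ that is deleted while lying in exactly $d$ trees is charged
$$\frac{c(e)}{s_e}\le\frac{c(f)}{s_f}\le\frac{c(f)}{d},$$
where scores are taken at the start of the iteration. The deletions of $f$ occur at distinct values $d\in[\Delta]$, so $f$ is charged at most $H(\Delta)\,c(f)$ in total. Summing over $f\in X$ completes the proof. □

### 3.2 The Subgraph Extraction Problem

The second guarantee of Ahmadian et al. [1, Corollary 13] is derived there from a general theorem on submodular cover with submodular cost (see [11]). It also follows from the two-vertex case of Theorem 3, which is Chvátal's bound for weighted set cover [5].

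**Definition 4 (SubgraphExtraction problem [1]).** *The input is a graph, a nonempty set $I$ of pairs of distinct terminals, and a nonempty set $P_{ij}$ of paths connecting pair $i$, for each $i\in I$ and $j\in[k]$. Each path serves only one pair. A set $X\subseteq\bigcup_{i,j}P_{ij}$ is feasible if it meets every $P_{ij}$. The goal is to minimize $|E(X)|$, where $E(X)$ is the union of the edge sets $E(p)$ of the paths $p\in X$.*

The algorithm GeneralGreedy of [1] starts with $Q=\emptyset$. Until $Q$ is feasible, it adds a path $p$ that maximizes the number of newly met sets $P_{ij}$ divided by $|E(p)|$. Its guarantee depends on the overlap parameter
$$\rho=\min_{X\text{ optimal}}\frac{\sum_{p\in X}|E(p)|}{|E(X)|}.$$

**Corollary 5.** *On every instance of Definition 4, the output of GeneralGreedy uses at most $\rho H(k)$ times the optimal number of edges.*

**Proof.** Take two vertices and join them by one parallel edge of cost $|E(p)|$ for each path $p$. For each $(i,j)$, the edges representing $P_{ij}$ form a connected graph on these two vertices. In the resulting CommonSpanningSubgraph instance, a set is feasible exactly when it meets every $P_{ij}$, and the score of $p$ is the number of sets it newly meets. GeneralGreedy is therefore the weighted version of Algorithm 1.

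Each path serves one pair, so we may take $\Delta=k$. For an optimal $X$ attaining $\rho$, Theorem 3 gives
$$|E(Q)|\le\sum_{p\in Q}|E(p)|\le H(k)\sum_{p\in X}|E(p)|=\rho H(k)\,|E(X)|.\qquad\square$$

## 4 CONCLUSION

We analyzed ConnectivityGreedy by keeping $k$ trees inside an optimal solution and deleting one tree edge for each merge. An edge that remains in $d$ trees is itself a candidate of score at least $d$, so its next deletion charges it at most $1/d$. This gives the ratio $H(k)$ for common spanning subgraphs. With edge costs, it also gives the ratio $\rho H(k)$ for subgraph extraction.

## REFERENCES

[1] S. Ahmadian, S. Gollapudi, G. Hutchins, K. Kollias, and X. Tan. 2024. Extracting small subgraphs in road networks. In *Proceedings of the ACM Web Conference (WWW '24)*, 493–502. Statement numbers refer to the 2023 manuscript.

[2] D. Angluin, J. Aspnes, and L. Reyzin. 2015. Network construction with subgraph connectivity constraints. *Journal of Combinatorial Optimization* 29(2), 418–432.

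[3] G. Baudis, C. Gröpl, S. Hougardy, T. Nierhoff, and H. J. Prömel. 2000. Approximating minimum spanning sets in hypergraphs and polymatroids. Technical report.

[4] G. Chockler, R. Melamed, Y. Tock, and R. Vitenberg. 2007. Constructing scalable overlays for pub-sub with many topics. In *Proceedings of PODC*, 109–118.

[5] V. Chvátal. 1979. A greedy heuristic for the set-covering problem. *Mathematics of Operations Research* 4(3), 233–235.

[6] A. Gupta, K. Talwar, and U. Wieder. 2014. Changing bases: Multistage optimization for matroids and matchings. arXiv:1404.3768.

[7] N. Harvey, D. Karger, V. Mirrokni, V. Savova, and L. Peshkin. 2017. Matroids hitting sets and unsupervised dependency grammar induction. arXiv:1705.08992.

[8] D. S. Johnson. 1974. Approximation algorithms for combinatorial problems. *Journal of Computer and System Sciences* 9(3), 256–278.

[9] J. B. Kruskal. 1956. On the shortest spanning subtree of a graph and the traveling salesman problem. *Proceedings of the American Mathematical Society* 7(1), 48–50.

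[10] L. Lovász. 1975. On the ratio of optimal integral and fractional covers. *Discrete Mathematics* 13(4), 383–390.

[11] P.-J. Wan, D.-Z. Du, P. Pardalos, and W. Wu. 2010. Greedy approximations for minimum submodular cover with submodular cost. *Computational Optimization and Applications* 45(2), 463–474.

[12] L. A. Wolsey. 1982. An analysis of the greedy algorithm for the submodular set covering problem. *Combinatorica* 2(4), 385–393.

[13] A. Zelikovsky. 1993. An 11/6-approximation algorithm for the network Steiner problem. *Algorithmica* 9, 463–470.
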